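# Which Smoothings Can Be Nested in the Method of Multipliers for Sum-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing method of multipliers minimizes a sum of pairwise maxima by smoothing each maximum with a multiplier of its own, without artificial variables. The same steps make sense when maxima are nested inside maxima, and we ask which smoothing functions then give convergence. The problems are convex, the smoothing parameter is fixed, subproblems are solved exactly, and updates are not safeguarded.

With the original quadratic-logarithmic function kept at the outermost maxima, we obtain an exact answer. The dual values, and the objective values at the averaged iterates, tend to the optimum on all problems if and only if the inner smoothings are translates of a single function. The quadratic-logarithmic function itself fails this test. For any parameter and any interior starting multipliers, it approaches a wrong value on some problem with four variables, two levels and $C^\infty$ data.

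That function still converges at any depth if the smooth term of the objective is strongly convex. For affine data with $p$ inner maxima and a sufficiently large parameter, its dual values converge with every order below $2^{p+1}/(2^{p+1}-1)$. This exponent is the best possible in the one-step estimate.

## 1 Introduction

Our subject is the nested sum-max problem

$$\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\sum_{j=1}^m w_j\,y_j(x)\Big\},\tag{1}$$

$$y_j=\max(z_{j0},z_{j1}),\qquad z_{jb}=g_{jb}(x)+\sum_{i<j}w^i_{jb}\,y_i,\qquad b=0,1.\tag{2}$$

The functions $f$ and $g_{jb}$ are convex and differentiable on $\mathbb R^n$ and all weights are nonnegative, so $F$ is convex. We write $F^*=\inf F$ and $t^+=\max(0,t)$. Longest paths in acyclic networks, worst cases of several $l_1$ errors, and input-convex ReLU networks have this form.

Each maximum in (2) is called a *gate*. Gate $i$ is *inner* if some $w^i_{jb}$ is positive, and *outer* otherwise. We assume $w_j>0$ at outer gates, since the others can be deleted. The *depth* is the number of gates in a longest chain of gates feeding one another.

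Depth one covers the problem of Zibulevsky [1]. His method replaces each maximum by a quadratic-logarithmic function carrying a multiplier. It needs neither additional variables nor an unbounded smoothing parameter. The replacement can be made in (2) gate by gate. Does the method still converge, and if not, which smoothings should be used?

**Earlier approaches.** Smoothing with one multiplier per kink goes back to Bertsekas [2, 3], who used quadratic and exponential approximations. Without nesting, the method is a proximal algorithm for the dual problem, and several kinds of proximal terms are known to work. These include Bregman distances [4] and the second-order homogeneous kernels of Auslender, Teboulle and Ben-Tiba [5]. The latter are close to the kernel of [1] and converge quadratically on linear programs.

Nested proximal terms appear as dilated regularizers in sequential games [6, 7] and in policy mirror descent [8, 9]. Those analyses take a Bregman distance as given. We know of no earlier work showing that a multiplier method needs this structure.

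We show that at inner gates it does (Theorem 1). The sufficiency half adapts the standard Bregman argument [4, 8]. The main contribution is the necessity half, which covers every other smoothing family, with no regularity in the multiplier assumed. In particular it covers the function of [1]. Theorems 2 and 3 then identify two settings in which that function can nevertheless be nested.

## 2 Smoothing Families and Their Cycles

A *smoothing family* is a function $\varphi(t;\mu)$, $t\in\mathbb R$, $0<\mu<1$, with the following properties. A prime denotes the derivative in $t$.

(φ1) $\varphi(\cdot;\mu)$ is convex and differentiable, and $0<\varphi'<1$.

(φ2) $\varphi(0;\mu)=0$ and $\varphi'(0;\mu)=\mu$.

(φ3) $\varphi'(t;\mu)\to0$ as $t\to-\infty$, and $\varphi'(t;\mu)\to1$ as $t\to+\infty$.

These are the requirements of [1] for a fixed smoothing parameter, with the slopes normalized to $0$ and $1$. The strict inequalities keep an updated multiplier in $(0,1)$. The properties imply

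$$\mu t\le\varphi(t;\mu)\le t^+.\tag{3}$$

The conjugate $\psi(\lambda,\mu)=\sup_t\{\lambda t-\varphi(t;\mu)\}$ is finite, nonnegative and convex in $\lambda\in(0,1)$, and $\psi(\mu,\mu)=0$. If $\nu=\varphi'(t;\mu)$, then $\psi(\nu,\mu)=\nu t-\varphi(t;\mu)$, and $t$ is a subgradient of $\psi(\cdot,\mu)$ at $\nu$.

In this normalization the quadratic-logarithmic family of [1], with parameter $c>0$, is

$$\varphi_c(t;\mu)=\begin{cases}-\dfrac{\mu^2}{4c}\Big(\log\dfrac{-2ct}{\mu}+\dfrac32\Big),& t<-\dfrac{\mu}{2c},\\[2mm] \mu t+\dfrac{ct^2}{2},&-\dfrac{\mu}{2c}\le t\le\dfrac{1-\mu}{2c},\\[2mm] t-\dfrac{(1-\mu)^2}{4c}\Big(\log\dfrac{2ct}{1-\mu}+\dfrac32\Big),& t>\dfrac{1-\mu}{2c}.\end{cases}\tag{4}$$

It satisfies $\varphi_c(t;\mu)=t+\varphi_c(-t;1-\mu)$. On the three branches its derivative equals, respectively,

$$\frac{\mu^2}{4c|t|},\qquad \mu+ct,\qquad 1-\frac{(1-\mu)^2}{4ct}.\tag{5}$$

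We call $\varphi$ a *translation family* if

$$\varphi(t;\mu)=\Phi(\theta(\mu)+t)-\Phi(\theta(\mu)),\tag{6}$$

where $\Phi'$ is an increasing bijection of $\mathbb R$ onto $(0,1)$ and $\theta$ is its inverse. In that case $\psi$ is the Bregman distance generated by $\Phi^*$. An example is $\Phi(t)=\log(1+e^t)$.

A *cycle* consists of multipliers $\mu_0,\dots,\mu_N=\mu_0$ and inputs $t_1,\dots,t_N$ such that $\mu_i=\varphi'(t_i;\mu_{i-1})$. It is *deficient* if

$$\sum_{i=1}^N\varphi(t_i;\mu_{i-1})<\Big(\sum_{i=1}^Nt_i\Big)^+.\tag{7}$$

Along such a cycle the smoothed gate reports less, in total, than one of its two branches would have reported alone.

**Lemma 1** [rigidity] *A smoothing family has no deficient cycle if and only if it is a translation family.*

The proof is in Appendix B. If $\varphi(t;\mu)$ is read as the cost of $t$ shares at current price $\mu$, then (6) is a cost-function market in the sense of [10]. Path independence is an axiom there, whereas here it is the conclusion.

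## 3 Lagrangian, Augmented Lagrangian and Flows

Put $t_j=z_{j1}-z_{j0}$ and assign a smoothing family $\varphi_j$ to each gate. We evaluate (1), (2) recursively under two modified rules:

- the rule $y_j=z_{j0}+u_jt_j$, for $u\in[0,1]^m$, gives the *Lagrangian* $L(x,u)$;
- the rule $y_j=z_{j0}+\varphi_j(t_j;u_j)$, for $u\in(0,1)^m$, gives the *augmented Lagrangian* $M(x,u)$.

Both rules are convex, differentiable and nondecreasing in $(z_{j0},z_{j1})$. Hence $L$ and $M$ are convex and differentiable in $x$, and by (3)

$$L(x,u)\le M(x,u)\le F(x)=\max_{\lambda\in[0,1]^m}L(x,\lambda).\tag{8}$$

The maximum is attained in $\{0,1\}^m$. The dual function is $G(u)=\inf_xL(x,u)\le F^*$.

The Lagrangian is not affine in $u$. It becomes affine after a change of variables, known in game theory as the sequence form [11]. A *flow* is a vector $q=(q_{jb})\ge0$ satisfying

$$Q_i:=q_{i0}+q_{i1}=w_i+\sum_{j>i}\big(w^i_{j0}q_{j0}+w^i_{j1}q_{j1}\big),\qquad i=1,\dots,m.\tag{9}$$

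The flows form a polytope. Each $u\in[0,1]^m$ determines a flow $q(u)$ through $q_{i1}=u_iQ_i$, computed for $i=m,\dots,1$. This gives a bijection between $(0,1)^m$ and the flows with all entries positive. At an outer gate, $Q_j=w_j$ for every flow.

**Lemma 2** *Let $\lambda\in[0,1]^m$ and $u\in(0,1)^m$, and let $t_j$ be the inputs arising in the evaluation of $M(x,u)$. Then*

$$L(x,\lambda)=f(x)+\sum_{j,b}q_{jb}(\lambda)\,g_{jb}(x),\tag{10}$$

$$L(x,\lambda)-M(x,u)=\sum_jQ_j(\lambda)\big[\lambda_jt_j-\varphi_j(t_j;u_j)\big].\tag{11}$$

*Proof.* Let $y_j$ be arbitrary numbers, and define $z_{jb}$ by the second formula in (2). By (9), for $q=q(\lambda)$,

$$\sum_{j,b}q_{jb}(z_{jb}-y_j)=\sum_{j,b}q_{jb}\,g_{jb}(x)-\sum_jw_jy_j.$$

Under the rule defining $L(x,\lambda)$ the left side vanishes, which gives (10). Under the rule defining $M(x,u)$ the identity becomes (11). □

Identity (11) is a form of the performance difference lemma used in [8].

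## 4 Nested Smoothing Method of Multipliers

Starting from $u^0\in(0,1)^m$, an iteration has two steps.

1. Find a minimizer of the augmented Lagrangian:
$$x^{k+1}\in\arg\min_xM(x,u^k).\tag{12}$$

2. With the inputs $t_j^{k+1}$ that arise in $M(x^{k+1},u^k)$, set
$$u_j^{k+1}=\varphi_j'(t_j^{k+1};u_j^k).\tag{13}$$

A *run* is an infinite sequence obtained in this way, with any choice of minimizers. Statements about runs thus presuppose that the minima are attained. We write $\bar x^k=(x^1+\dots+x^k)/k$.

At depth one, with $\varphi_j=\varphi_c$, this is the method of [1] with a constant parameter and without the optional bounds on multiplier changes. For a translation family, (13) simply adds $t_j^{k+1}$ to $\theta(u_j^k)$.

## 5 Proximal Interpretation and Convergence

The proofs for this section are in Appendix A. For $\lambda,u\in(0,1)^m$ put

$$D(\lambda,u)=\sum_jQ_j(\lambda)\,\psi_j(\lambda_j,u_j).$$

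**Proposition 1** [dual proximal step] *The point $x^{k+1}$ minimizes $L(\cdot,u^{k+1})$. For all $\lambda\in(0,1)^m$,*

$$G(\lambda)-D(\lambda,u^k)\le M(x^{k+1},u^k)=G(u^{k+1})-D(u^{k+1},u^k).\tag{14}$$

*In particular, $G(u^k)\le M(x^{k+1},u^k)\le G(u^{k+1})\le F^*$.*

So the dual values are nondecreasing for every choice of smoothings. The question is whether their limit is $F^*$.

**Theorem 1** [which smoothings can be nested] *Fix $c>0$ and a smoothing family $\varphi$. Use $\varphi_c$ at the outer gates and $\varphi$ at the inner gates.*

*(a) If $\varphi$ is a translation family, then every run on every problem (1) satisfies $F(\bar x^k)-G(u^k)\to0$. This gap is $O(1/k)$ if $\Phi(t)-t^+$ is bounded.*

*(b) If $\varphi$ is not a translation family, let $N$ be the length of a deficient cycle. For every $u^0\in(0,1)^{N+2}$ there is a problem of depth two with $n=m=N+2$, affine $g_{jb}$, convex $f\in C^\infty$ and compact level sets of $F$, with the following property. Runs from $u^0$ exist, and each of them is bounded and satisfies*

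$$\lim_kG(u^k)<F^*<\inf\big\{F(x):x\in\operatorname{conv}\{x^2,x^3,\dots\}\big\}.\tag{15}$$

*The family $\varphi=\varphi_c$ falls under (b), with $N=2$.*

By (15), no averaging of the iterates $x^2,x^3,\dots$ can repair the failure. The next two theorems concern the method with $\varphi_c$ at all gates.

**Theorem 2** [strongly convex problems] *If $f$ is strongly convex and all gates use $\varphi_c$, then for every $c>0$ and $u^0\in(0,1)^m$ the sequence $x^k$ converges to the minimizer of $F$.*

**Theorem 3** [piecewise linear problems] *Let $f$ and all $g_{jb}$ be affine, let all gates use $\varphi_c$, and let $p$ be the number of inner gates. Put*

$$\epsilon_k=F^*-G(u^k),\qquad \omega=\frac{2^{p+1}}{2^{p+1}-1}.$$

*There are positive constants $C,\bar\epsilon,\bar c$, depending only on the problem, such that every run has properties (a) and (b).*

*(a) For every $c>0$, if $0<\epsilon_k\le\bar\epsilon$, then*

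$$\epsilon_{k+1}\le2\epsilon_k^2+\frac Cc\,\epsilon_k^{\omega}\log\frac1{\epsilon_k}.\tag{16}$$

*(b) If $c\ge\bar c$, then $\epsilon_k\to0$ and $\epsilon_{k+1}=O(\epsilon_k^{\omega'})$ for every $\omega'\in(1,\omega)$.*

*(c) The exponent in (16) cannot be increased. For every $p$ and $c$ there is a problem, and a family of starting points, with $\epsilon_0\to0$ and $\epsilon_1=\epsilon_0^{\omega+o(1)}$.*

No uniqueness or nondegeneracy is assumed in Theorem 3. For $p=0$ the exponent is $2$, in agreement, up to the logarithm, with the quadratic rate in [5]. Each additional inner gate lowers it, giving $4/3$, $8/7$, and so on.

## 6 Examples

### 6.1 Failure of the quadratic-logarithmic function

Take $c=1$. By (5), the inputs $t_1=-\frac12$ and $t_2=\frac38$ produce the cycle $\frac12\to\frac18\to\frac12$. By (4),

$$\varphi_1\big(-\tfrac12;\tfrac12\big)+\varphi_1\big(\tfrac38;\tfrac18\big)=-\frac{\log2+3/2}{16}+\frac{15}{128}=\frac{3-8\log2}{128}<0.$$

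The cycle is therefore deficient. For other values of $c$, divide the inputs by $c$.

With $\kappa=(8\log2-3)/256$, the proof of Theorem 1(b) yields the objective

$$F=\Lambda\big[h(s,\zeta)-\bar as+s^+\big]+\tfrac12\zeta_0^2+\tfrac12\big(\zeta_1+\zeta_2+\tfrac18\big)^2+\big(\zeta_0+\kappa+\zeta_1^++\zeta_2^+\big)^+.$$

Here $h$ is a smooth convex perturbation of $s^2/2$, and $\Lambda,\bar a$ are constants.

From the second iteration on, $\zeta_0=0$, while $\zeta_1$ and $\zeta_2$ exchange the values $-\frac12$ and $\frac38$ at each step. The true argument of the last gate is $\kappa+\frac38$, but its smoothed argument is $-\kappa$. Its multiplier therefore tends to zero doubly exponentially, and a very small force from $h$ suffices to sustain the oscillation. The outcome is

$$G(u^k)\to0,\qquad 0<F^*<\kappa,\qquad F(x^k)\to\kappa+\tfrac38.$$

### 6.2 Exactness of the exponent

This example proves Theorem 3(c). Let $y_1=\max(0,-1)$, let $y_j=\max(0,y_{j-1})$ for $2\le j\le p+1$, and let $F=y_{p+1}$. No dependence on $x$ is needed. We have $F^*=0$ and $\epsilon_k=\prod_ju_j^k$.

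Start with $u_1^0=a$, where $a$ is small. The smoothed value of the first gate is

$$\tilde y_1=-\frac{a^2}{4c}\Big(\log\frac{2c}a+\frac32\Big),$$

and $u_1^1=a^2/(4c)$. For $j\ge2$ choose $u_j^0=-2c\,\tilde y_{j-1}$. The input of gate $j$ then lies at the left joint of (4), so $u_j^1=u_j^0/2$ and $\tilde y_j=-3(u_j^0)^2/(8c)$.

As $a\to0$ we obtain $u_j^0=a^{2^{j-1}+o(1)}$. Hence

$$\epsilon_0=a^{2^{p+1}-1+o(1)},\qquad \epsilon_1=\frac{a\,\epsilon_0}{2^{p+2}c}=\epsilon_0^{\omega+o(1)}.$$

## 7 Conclusions

An inner gate passes its smoothed value to another gate, so errors in that value affect other multipliers. Outside the class of translation families these errors can accumulate, and the method can discard a term that is needed at the optimum.

The remedy requires no artificial variables. One keeps (4) at the outer gates and uses (6), for instance with $\Phi=\varphi_c(\cdot;\frac12)$, at the inner ones.

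Two questions about using $\varphi_c$ at all gates remain open. We do not know whether it can fail on a piecewise linear problem when $c$ is small. Also, Theorem 3(c) concerns a single step from varying starting points, and does not decide whether one convergent run can have asymptotic order below two.

## Appendix A

**Proof of Proposition 1** Write $v=u^{k+1}$. At $x^{k+1}$, the gradients of the gate values in $M(\cdot,u^k)$ obey

$$\nabla y_j=(1-v_j)\nabla z_{j0}+v_j\nabla z_{j1}.$$

The same recursion holds for $L(\cdot,v)$. Therefore $\nabla_xL(x^{k+1},v)=0$, and $G(v)=L(x^{k+1},v)$ by convexity.

By (11), $L(x^{k+1},\lambda)-D(\lambda,u^k)\le M(x^{k+1},u^k)$, with equality for $\lambda=v$. This gives (14). The last assertion follows by taking $\lambda=u^k$ and using $D\ge0$. □

**Proof of Theorem 1(a)** Fix $\lambda\in(0,1)^m$ and write $u=u^k$, $v=u^{k+1}$, $t=t^{k+1}$. Applying (11) to $\lambda$ and to $v$ gives

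$$L(x^{k+1},\lambda)-G(v)=\sum_j\Big\{Q_j(\lambda)\big[\lambda_jt_j-\varphi_j(t_j;u_j)\big]-Q_j(v)\,\psi_j(v_j,u_j)\Big\}.$$

At an outer gate both weights equal $w_j$, so the summand is $w_j(\lambda_j-v_j)t_j$. By Proposition 2(a) in Appendix B, it is at most

$$\frac{w_j}{2c}\big[(\lambda_j-u_j)^2-(\lambda_j-v_j)^2\big].$$

At an inner gate, (6) gives $\psi(\lambda_j,\mu)=\Phi^*(\lambda_j)-\lambda_j\theta(\mu)+\Phi(\theta(\mu))$ and $\theta(v_j)=\theta(u_j)+t_j$. Since $\psi\ge0$, the summand is at most

$$Q_j(\lambda)\big[\lambda_jt_j-\varphi(t_j;u_j)\big]=Q_j(\lambda)\big[\psi(\lambda_j,u_j)-\psi(\lambda_j,v_j)\big].$$

We sum over the iterations, using convexity of $L$ in $x$ and monotonicity of $G(u^k)$:

$$L(\bar x^k,\lambda)-G(u^k)\le\frac{B(\lambda)}k,\qquad B(\lambda)=\sum_{j\text{ outer}}\frac{w_j}{2c}+\sum_{j\text{ inner}}Q_j(\lambda)\,\psi(\lambda_j,u_j^0).\tag{17}$$

If $\Phi(t)-t^+$ is bounded, then $\Phi^*$ is bounded on $(0,1)$, and so $B$ is bounded. Taking the supremum over $\lambda$ in (17) gives the rate $O(1/k)$.

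In general, fix $\eta\in(0,1)$ and choose $\hat\lambda\in\{0,1\}^m$ with $L(\bar x^k,\hat\lambda)=F(\bar x^k)$. Let $\lambda$ correspond to the positive flow $(1-\eta)q(\hat\lambda)+\eta q(u^1)$. Only finitely many $\lambda$ arise as $k$ varies, so $B(\lambda)\le B_\eta<\infty$. By (10),

$$L(\bar x^k,\lambda)\ge(1-\eta)F(\bar x^k)+\eta G(u^1).$$

Together with (17) and $G(u^k)\le F^*$, this gives

$$(1-\eta)\big[F(\bar x^k)-G(u^k)\big]\le\eta\big[F^*-G(u^1)\big]+B_\eta/k.$$

The value $G(u^1)$ is finite by Proposition 1. Let $k\to\infty$ and then $\eta\to0$. □

**Proof of Theorem 1(b)** Multiplying $f$ and all $g_{jb}$ by $c$, and replacing each family $\varphi_j(t;\mu)$ by $c\,\varphi_j(t/c;\mu)$, leaves the runs unchanged. We may therefore assume $c=1$. In the spirit of the counterexamples of Bolte and Pauwels [12], we prescribe the iterates first and then build the function.

Take a deficient cycle, which exists by Lemma 1, and extend it periodically. Put

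$$\tau=\sum_{i=1}^Nt_i,\qquad S=\sum_{i=1}^N\varphi(t_i;\mu_{i-1}),\qquad\kappa=\frac{\tau^+-S}2>0,\qquad\rho=S+\kappa=\tau^+-\kappa.$$

The variables are $s$ and $\zeta=(\zeta_0,\dots,\zeta_N)$. The objective is

$$F(s,\zeta)=\Lambda\big[h(s,\zeta)-\bar as+s^+\big]+R(\zeta),\tag{18}$$

$$R(\zeta)=\frac12\zeta_0^2+\frac12\Big(\sum_{i=1}^N\zeta_i-\tau\Big)^2+\Big(\zeta_0-\rho+\sum_{i=1}^N\zeta_i^+\Big)^+,$$

with $\bar a$, $\Lambda$ and $h$ to be chosen. Denote the multiplier of $s^+$ by $a_k$, that of the outer gate of $R$ by $r_k$, and those of the inner gates by $u_1^k,\dots,u_N^k$. Their values at $k=0$ are given.

*Step 1: the iterates.* Choose $\bar a\in(a_0,1)$ and put $s_k=2^{-k}(\bar a-a_0)$. If $a_{k-1}=\bar a-s_{k-1}$, then $0<s_k<(1-a_{k-1})/2$. The input $s_k$ thus lies on the quadratic branch and gives

$$a_k=a_{k-1}+s_k=\bar a-s_k.$$

For $1\le i\le N$, choose $\zeta_i^1$ with $\varphi'(\zeta_i^1;u_i^0)=\mu_{i+1}$. Then choose $\zeta_0^1$ so negative that $r_1\le2\kappa$. For $k\ge2$ put

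$$\zeta_0^k=0,\qquad\zeta_i^k=t_{i+k}\quad(1\le i\le N).$$

If the updates (13) are made at the points $x^k=(s_k,\zeta^k)$, then $u_i^k=\mu_{i+k}$ for $k\ge1$. For $k\ge2$ the smoothed input of the outer gate of $R$ is $S-\rho=-\kappa$. By (5) and induction,

$$r_k=\frac{r_{k-1}^2}{4\kappa}\le4\kappa\,2^{-2^{k-1}}.\tag{19}$$

Let $b_k$ be the gradient at $\zeta^k$ of the smoothed version of $R$, with the multipliers of iteration $k-1$. For $k\ge2$ it equals $r_k(1,u_1^k,\dots,u_N^k)$. Provided $h$ is convex and differentiable, $x^k$ solves subproblem (12) exactly when

$$\partial_sh(s_k,\zeta^k)=s_k,\qquad\nabla_\zeta h(s_k,\zeta^k)=-b_k/\Lambda.\tag{20}$$

*Step 2: the function $h$.* Choose $\chi\in C^\infty(\mathbb R)$ with $0\le\chi''\le1$, vanishing on $(-\infty,\frac58]$ and affine with slope $\sigma>0$ on $[\frac78,\infty)$. For $l\ge1$ put

$$\chi_l(s)=s_l^2\,\chi(s/s_l),\qquad d_l=\frac{b_{l+1}-b_l}{\Lambda\sigma s_l},$$

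and define

$$h(s,\zeta)=\frac{s^2}2+\sum_{l\ge1}\big[\chi_l(s+d_l^T\zeta)-\chi_l(s)\big].\tag{21}$$

All derivatives of $\chi$ of positive order are bounded. On compact sets, the derivatives of order $j\ge0$ of the $l$-th bracket are therefore $O(\|d_l\|s_l^{-j})$. By (19) these bounds are summable in $l$, so $h\in C^\infty$ and (21) may be differentiated termwise.

The functions $\chi_l''$ lie between $0$ and $1$ and have disjoint supports. Hence $s^2/2-\sum_{l\le K}\chi_l(s)$ is convex for every $K$. It is also nonnegative, because its value and derivative vanish at $0$. Each $\chi_l(s+d_l^T\zeta)$ is convex and nonnegative. Passing to the limit, $h$ is convex and $h\ge0$.

Put $\eta=\min(1,\kappa)$ and $\hat\zeta=(-\eta,\tau/N,\dots,\tau/N)$. The vectors $\zeta^k$ take finitely many values, and $\|b_{l+1}-b_l\|/s_l^2$ is bounded. We can therefore fix $\Lambda$ so large that

$$|d_l^T\zeta|<s_l/8\qquad\text{for all }l\text{ and all }\zeta\in\{\hat\zeta,\zeta^1,\zeta^2,\dots\}.\tag{22}$$

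Consider the $l$-th bracket of (21) near $(s_k,\zeta^k)$.

- If $l<k$, then $s_k\le s_l/2$. Both arguments are below $5s_l/8$, and the bracket vanishes.
- If $l\ge k$, both arguments exceed $7s_l/8$. The bracket equals $\sigma s_ld_l^T\zeta=(b_{l+1}-b_l)^T\zeta/\Lambda$.

Summing over $l$ and using $b_l\to0$ proves (20). It also gives

$$h(s_k,\zeta^k)=s_k^2/2-b_k^T\zeta^k/\Lambda\to0.$$

Thus the prescribed sequence is a run.

*Step 3: the values.* Since $s_k\to0$ and $r_k\to0$, and the two squares in $R$ vanish at $\zeta^k$ for $k\ge2$, we have $G(u^k)=L(x^k,u^k)\to0$.

The bracket in (18) is at least $\min(\bar a,1-\bar a)|s|$. A bound on $R$ bounds $\zeta_0$, $\sum_{i\ge1}\zeta_i$ and $\sum_{i\ge1}\zeta_i^+$, and hence bounds $\zeta$. So $F$ has compact level sets.

Let $V$ be the affine subspace defined by $\zeta_0=0$ and $\sum_{i\ge1}\zeta_i=\tau$. On $V$ we have $F\ge R\ge\tau^+-\rho=\kappa$, and off $V$ we have $F\ge R>0$. Since the minimum is attained, $F^*>0$.

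By (22), $h(0,\hat\zeta)=0$. Therefore

$$F^*\le R(\hat\zeta)=\eta^2/2+\kappa-\eta<\kappa.$$

Since $x^k\in V$ for $k\ge2$, inequality (15) follows.

*Step 4: other choices of minimizers.* Suppose a subproblem has a second minimizer. On the segment joining the two, each convex summand of $M$ must be affine. The two squares and the strict convexity of $\varphi_1$ force $\zeta_0$, $\sum_{i\ge1}\zeta_i$ and $s$ to be constant there.

Because $\varphi_1$ is also strictly increasing, the smoothed input of the outer gate of $R$ is constant on the segment. Each $\varphi(\zeta_i;u_i^{k-1})$ is then affine on it, so $\varphi'(\zeta_i;u_i^{k-1})$ is constant.

By induction, every run has the same multipliers and lies in $V$ for $k\ge2$. It is bounded because, by (φ3), the finitely many sets $\{t:\varphi'(t;\mu_{i-1})=\mu_i\}$ are bounded.

The assertion about $\varphi_c$ follows from the cycle in Section 6.1. □

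**Proof of Theorem 2** The subproblems are strongly convex, so the run exists. Flows are bounded and each $g_{jb}$ has an affine minorant. By (10),

$$F^*\ge L(x^k,u^k)\ge f(x^k)-C(1+\|x^k\|),$$

so $x^k$ is bounded. If $\sigma$ is the modulus of strong convexity, then (8) and Proposition 1 give, for $k\ge1$,

$$G(u^{k+1})\ge L(x^{k+1},u^k)\ge G(u^k)+\frac\sigma2\|x^{k+1}-x^k\|^2.$$

Hence $x^{k+1}-x^k\to0$.

Let $\tilde y_j^k$ be the gate values in $M(x^k,u^{k-1})$. We prove by induction on $j$ that $y_j(x^k)-\tilde y_j^k\to0$. If this holds for all earlier gates, then $t_j^k-(z_{j1}-z_{j0})(x^k)\to0$. So $t_j^k$ is bounded and $t_j^{k+1}-t_j^k\to0$.

Fix $\eta>0$. By (5), an input of at least $\eta/2$ multiplies $1-u_j$ by at most $\gamma=\max(\frac12,1-c\eta/2)<1$. For any fixed $K$ and all large $k$, the inequality $t_j^k\ge\eta$ implies that the preceding $K$ inputs were at least $\eta/2$. It therefore implies $1-u_j^{k-1}\le\gamma^K$. Symmetrically, $t_j^k\le-\eta$ implies $u_j^{k-1}\le\gamma^K$.

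Since $K$ and $\eta$ are arbitrary, $(t_j^k)^+-u_j^{k-1}t_j^k\to0$. By (3), this completes the induction.

Consequently $F(x^k)-M(x^k,u^{k-1})\to0$. As $M(x^k,u^{k-1})\le F^*$, we get $F(x^k)\to F^*$, and strong convexity finishes the proof. □

**Proof of Theorem 3** Regard $G$ as a function of the flow. By (10) it is affine on the polytope

$$\mathcal P=\Big\{q\text{ a flow}:\ \nabla f+\sum_{j,b}q_{jb}\nabla g_{jb}=0\Big\}$$

and equals $-\infty$ elsewhere. If a run exists, then $\mathcal P$ contains the positive flow $q(u^1)$, and $\max_{\mathcal P}G=F^*$ by linear programming duality.

Let $W$ be an upper bound for all $Q_j$ on $\mathcal P$. Let $\gamma\in(0,1]$ be a lower bound for the positive values that $F^*-G$ and the $Q_j$ take at vertices of $\mathcal P$.

(a) Write $\epsilon=\epsilon_k<1$, $u=u^k$, $q=q(u)$ and $Q_j=Q_j(u)$. Define the thresholds

$$\beta_i=\epsilon^{\,1-(2^i-1)/(2^{p+1}-1)},\qquad i=0,\dots,p+1.$$

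They increase from $\beta_0=\epsilon$ to $\beta_{p+1}=1$, and satisfy

$$\beta_p\le\sqrt\epsilon,\qquad\beta_i^2/\beta_{i+1}=\epsilon^\omega.$$

Among the $p+1$ intervals $(\beta_i,\beta_{i+1}]$, at least one contains the value $Q_j$ of no inner gate. Fix such an $i$, and call an inner gate *light* if $Q_j\le\beta_i$. Every other gate, inner or outer, has $Q_j\ge\gamma\beta_{i+1}$.

Write $q$ as a convex combination of vertices of $\mathcal P$. Mark each vertex that is not optimal or has positive flow through a light gate. Let $\hat q$ be the contribution of the marked vertices to $q$, and let $d$ be their total weight. Then

$$d\le(\epsilon+p\beta_i)/\gamma\le(p+1)\beta_i/\gamma,$$

so $d\le\frac12$ if $\bar\epsilon$ is small. Multiply the marked weights by $\epsilon$ and renormalize:

$$q'=\frac{q-(1-\epsilon)\hat q}{Z},\qquad Z=1-(1-\epsilon)d\ge\frac12.$$

Then $q'\in\mathcal P$ and $\epsilon q\le Zq'\le q$. The multiplier vector $\lambda$ of $q'$ satisfies

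$$F^*-G(\lambda)=\epsilon^2/Z\le2\epsilon^2,\qquad\lambda_j\ge\epsilon u_j,\qquad1-\lambda_j\ge\epsilon(1-u_j).\tag{23}$$

At a light gate all the flow is marked, so $\lambda_j=u_j$. At any other gate, $u_j$ is a convex combination of $\lambda_j$ and a number in $[0,1]$, and the latter has weight $(1-\epsilon)(\hat q_{j0}+\hat q_{j1})/Q_j$. Thus $|\lambda_j-u_j|\le Wd/Q_j$. Since $Q_j(\lambda)\le2Q_j$,

$$Q_j(\lambda)(\lambda_j-u_j)^2\le\frac{2W^2d^2}{Q_j}\le\frac{2W^2(p+1)^2}{\gamma^3}\,\epsilon^\omega.$$

By (23) and Proposition 2(b), $D(\lambda,u)\le(C/c)\,\epsilon^\omega\log(1/\epsilon)$ for small $\epsilon$. Finally, (14) gives $\epsilon_{k+1}\le F^*-G(\lambda)+D(\lambda,u)$, which proves (16).

(b) Decrease $\bar\epsilon$ so that the right side of (16) is at most $\epsilon_k/2$ whenever $c\ge1$. Mix an optimal flow with a fixed positive flow of $\mathcal P$ to obtain $\lambda\in(0,1)^m$, independent of $c$ and $u^0$, with $F^*-G(\lambda)\le\bar\epsilon/2$.

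Apply Proposition 2(b) with $\eta=\min_j\min(\lambda_j,1-\lambda_j)$. It gives $D(\lambda,u^0)\le C'/c$, where $C'$ does not depend on $u^0$ or $c$. For $c\ge\bar c=\max(1,2C'/\bar\epsilon)$, inequality (14) then gives $\epsilon_1\le\bar\epsilon$. The assertion follows from (16), since a zero gap remains zero by monotonicity.

Part (c) was proved in Section 6.2. □

## Appendix B

**Proof of Lemma 1** For a translation family, $t_i=\theta(\mu_i)-\theta(\mu_{i-1})$, and both sums in (7) telescope to zero.

Conversely, suppose that there is no deficient cycle. Call $(\mu,t,\nu)$ a *step* if $\nu=\varphi'(t;\mu)$. By (φ1) and (φ3), there is a step from any $\mu$ to any $\nu$ in $(0,1)$. For $b=0,1$, define the *$b$-gain* of the step as $bt-\varphi(t;\mu)$. By assumption, no cycle has positive total $b$-gain.

As in Rockafellar's construction for cyclically monotone maps [13, §24], let $P_b(\nu)$ be the supremum of the total $b$-gains of finite chains of steps from $\frac12$ to $\nu$. It is finite, because one fixed step from $\nu$ to $\frac12$ closes every such chain. Moreover $P_b(\frac12)=0$, and every step satisfies

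$$bt-\varphi(t;\mu)\le P_b(\nu)-P_b(\mu).$$

Let $\ell_\mu(\lambda)=(1-\lambda)P_0(\mu)+\lambda P_1(\mu)$, and denote the slope of this affine function by $\theta(\mu)$. The two inequalities say that, for every step,

$$A(\lambda):=\ell_\nu(\lambda)-\ell_\mu(\lambda)-\lambda t+\varphi(t;\mu)\ge0\qquad(0\le\lambda\le1).\tag{24}$$

Put $H(\nu)=\ell_\nu(\nu)$. At $\lambda=\nu$, inequality (24) reads

$$e_\mu(\nu):=H(\nu)-\ell_\mu(\nu)-\psi(\nu,\mu)\ge0.$$

Since $\psi\ge0$, it follows that $H=\sup_\mu\ell_\mu$ on $(0,1)$. So $H$ is finite and convex, and $\theta(\nu)\in\partial H(\nu)$.

Fix $\mu$ and write $e=e_\mu$. As a difference of finite convex functions, $e$ is locally Lipschitz on $(0,1)$. For almost every $\nu$, both $H$ and $\psi(\cdot,\mu)$ are differentiable at $\nu$, and then

$$e'(\nu)=\theta(\nu)-\theta(\mu)-t.$$

This is the slope of $A$, so $A(\lambda)=e(\nu)+(\lambda-\nu)e'(\nu)$. Taking $\lambda=0$ and $\lambda=1$ in (24), we obtain almost everywhere

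$$e-\nu e'\ge0,\qquad e+(1-\nu)e'\ge0.$$

Thus $e(\nu)/\nu$ is nonincreasing and $e(\nu)/(1-\nu)$ is nondecreasing. Since $e\ge0$ and $e(\mu)=0$, the first fact gives $e=0$ to the right of $\mu$, and the second gives $e=0$ to its left.

For every step, the affine function $A$ is therefore nonnegative on $[0,1]$ and vanishes at the interior point $\nu$. Its slope must be zero, so

$$t=\theta(\nu)-\theta(\mu).$$

Take $\mu=\frac12$, where $\theta(\frac12)=0$, and put $\Phi=\varphi(\cdot;\frac12)$. The last equation shows that $\Phi'$ is a bijection onto $(0,1)$ with inverse $\theta$. For general $\mu$ it becomes $\varphi'(t;\mu)=\Phi'(\theta(\mu)+t)$. Integrating from $0$ to $t$ gives (6). □

**Proposition 2** *The family $\varphi_c$ and its conjugate $\psi_c$ satisfy the following estimates.*

*(a) If $\nu=\varphi_c'(t;\mu)$ and $0\le\lambda\le1$, then*

$$2ct(\lambda-\nu)\le(\lambda-\mu)^2-(\lambda-\nu)^2.$$

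*(b) If $0<\eta\le1$, $\lambda\ge\eta\mu$ and $1-\lambda\ge\eta(1-\mu)$, then*

$$\psi_c(\lambda,\mu)\le\frac1c\Big(\frac12+\log\frac1\eta\Big)(\lambda-\mu)^2.$$

Part (a) is the counterpart for (4) of the basic inequality of [5].

*Proof.* By symmetry it suffices to treat the middle and left branches.

(a) The claim is equivalent to $2(ct-\nu+\mu)(\lambda-\nu)\le(\nu-\mu)^2$. On the middle branch the left side is zero. On the left branch, $\nu<\mu/2$ and $ct=-\mu^2/(4\nu)$, so the left side equals

$$\frac{(\mu-2\nu)^2(\nu-\lambda)}{2\nu}\le\frac{(\mu-2\nu)^2}2\le(\mu-\nu)^2.$$

(b) On the middle branch, $\psi_c=(\lambda-\mu)^2/(2c)$. For $\lambda<\mu/2$, formulas (4) and (5) give

$$\psi_c(\lambda,\mu)=\frac{\mu^2}{4c}\Big(\frac12+\log\frac\mu{2\lambda}\Big).$$

Here $\mu^2/4\le(\lambda-\mu)^2$ and $\mu/(2\lambda)\le1/\eta$. □
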